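# The Width Index: Space, Frequency and the Cost of Weight Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao's learning index determines how many samples an infinitely wide convolutional network needs to learn an interaction. The same paper conjectures that hierarchical locality also allows finite networks to approximate with realistic widths, far below the input dimension $d$. We determine how far this is true. For $r\le2$, the functions of learning index at most $r$ can be approximated by a locally connected network with $d^{r-1}$ channels, and no architecture in which each input has few ancestors achieves a smaller exponent. Sublinear width is therefore possible exactly when $r<2$. Weight sharing, which leaves the kernels unchanged, squares the requirement: for $r\le4/3$, the best convolutional network over all filter sizes needs $d^{2(r-1)}$ channels. Without sharing, interactions of range $m$ and degree $q$ need $m^{\lceil q/2\rceil}$ channels. All three exponents are tight. The lower bounds allow arbitrary weights and smooth activations, provided a Sobolev seminorm of the network is $d^{o(1)}$. This proviso is automatic for polynomial activations at bounded depth. For non-overlapping ReLU networks we prove the first law without it.

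## 1 Introduction

High dimension can make learning expensive in two ways: a method may need too many samples, or a model too large to build. Architecture affects both costs, but the first is better understood.

Xiao [21] settled the first cost for infinitely wide deep convolutional networks with non-overlapping filters. Each eigenfunction of the kernel has a *learning index*, the sum of a frequency index and a spatial index. With $d^r$ samples, the network learns the eigenfunctions of index below $r$ and none of those above. The paper closes by noting that practical networks have far fewer channels than input coordinates, about $d^{0.64}$ for a ResNet on ImageNet. It conjectures that hierarchical locality explains this too, by removing the curse of dimensionality from approximation.

We make the conjecture quantitative. How many channels are needed to approximate every function of learning index at most $r$, if the weights may be chosen freely? We call the exponent the *width index*. Our contributions are the following.

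1. **Locality.** For $r\le2$, the width index of locally connected networks is $r-1$. The upper bound uses the architecture of [21] without weight sharing. The lower bound covers every computation graph with the bounded depth and fan-out assumed there. The conjecture thus holds below index 2 and fails from index 2 on.
2. **Weight sharing.** For $r\le4/3$, the width index of convolutional networks is $2(r-1)$, after optimizing over all filter sizes. Two models with identical kernels differ quadratically at finite width.
3. **Space and frequency.** Without weight sharing, interactions of range $m$ and degree $q$ need $m^{\lceil q/2\rceil}$ channels, up to a logarithm. This extends the first law to index 3.
4. **ReLU.** For non-overlapping ReLU networks, the first law holds in plain $L^2$ with unrestricted real weights.

Sec. 2 explains the results on an example, and Sec. 3 fixes notation. The theorems are stated in Sec. 4 and interpreted in Sec. 5. Related work and open questions follow in Secs. 6 and 7. The appendices contain the proofs.

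## 2 Motivation and a Toy Example

Cut the input into blocks $u$ of length $m$, and consider
$$f(x)=\sum_u x_u^\top M_u x_u$$
with a different generic symmetric matrix on each block. Its learning index is $r=1+\log_d m$. Using the activation $s\mapsto s^2$, there are three natural ways to compute it.

- A fully connected network diagonalizes the whole form and uses $d$ neurons.
- A locally connected network diagonalizes each $M_u$ at its own position and uses $m$ channels.
- A convolutional filter does not know which block it is reading. It can compute all quadratic monomials and leave the choice to the readout. This takes about $m^2$ channels.

Can depth do better? Counting parameters does not rule it out. A convolutional network with $m$ channels and one dense hidden layer already has $dm$ weights, as many as $f$ has coefficients.

We count something else. Integration by parts expresses the correlation of a network with $f$ through its Hessian. At each point, the Hessian is a sum of rank-one matrices, one per neuron, however deep the network is. Neurons with small receptive fields miss the interacting pairs. Neurons with large fields are too few to matter. The remaining neurons compute the same functions at every position, so their Hessians have few degrees of freedom, and a random target is almost orthogonal to all of them. Higher derivatives give a similar argument for higher frequencies.

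## 3 Finite-Width Computations on DAGs

**Inputs.** Fix $L\ge2$, let $d=p^L$, and let $p\to\infty$. The input $x\in\mathbb R^d$ consists of $d/p$ consecutive *patches*. They are independent and uniform on the sphere of radius $\sqrt p$ in $\mathbb R^p$. Inner products and norms are those of $L^2$ for functions and are Euclidean for tensors. Constants $c,C$ depend only on $L$ and the degree of the target, and $d$ is always sufficiently large.

**Targets.** For $1\le h\le L$, cut the coordinates into consecutive *blocks of height $h$*, each of length $p^h$. For a nonempty multiset $S$ of coordinates, put
$$\ell(S)=|S|+\#\{\text{blocks of heights }1,\dots,L-1\text{ that meet }S\}.$$
A product of spherical harmonics on the patches is a combination of monomials $x^S$ with a common value of $\ell$. Its learning index under the architecture $\mathrm{Conv}(p)^{\otimes L}$ of [21] is $\ell/L$. The two terms of $\ell$ give the frequency index and the spatial index.

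For $r=1+j/L$ with $j$ a positive integer, let $\mathcal F_r$ be the span of the constants and the products of index at most $r$. For $m=p^h$, let $\mathcal P(m,q)$ consist of all sums, over the blocks of height $h$, of polynomials of degree at most $q$ in the block. These are the interactions of range $m$ and degree $q$. We have
$$\mathcal P(p^h,q)\subseteq\mathcal F_{1+(q-1)h/L}.\tag{1}$$

**Networks.** Following [5, 21], an architecture is a directed acyclic graph (DAG) whose input nodes are the patches. Each hidden node holds at most $n$ neurons, and $n$ is the *number of channels*. A neuron $\nu$ outputs $y_\nu=\phi_\nu(z_\nu)$, where $z_\nu$ is an affine function of the outputs of the node's children. The network's output $\hat f$ is an affine function of the nodes.

The *field* of a node is the set of coordinates below it. We write $T$ for the largest number of hidden ancestors of a patch. Assumption-$\mathcal G$ of [21] implies $T=O(1)$.

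### 3.1 Three examples: LCNs, CNNs and MLPs

Take integers $p\mid F_1\mid F_2\mid\dots\mid F_T\mid d$. Layer $l$ cuts the coordinates into consecutive intervals of length $F_l$ and has one node per interval. That node reads the nodes of the previous layer inside its interval. The output reads the whole last layer. Filters of size one ($F_l=F_{l-1}$) and dense layers ($F_l=d$) are allowed.

With free weights, this is a **locally connected network (LCN)**. If the nodes of each layer share their weights, biases and activations, it is a **CNN**. The readout is never shared. If $F_1=d$, it is an **MLP**. The shape $\mathrm{Conv}(p)^{\otimes L}$ has $F_l=p^l$ for $1\le l\le L$.

## 4 Main Results

### 4.1 Assumptions

A network is *smooth* if its activations are $C^\infty$. We place no bound on its weights.

Let $\partial_i$ be the $i$-th component of the gradient tangential to the product of spheres. Define
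$$|G|_q^2=\mathbb E\sum_{i_1,\dots,i_q}(\partial_{i_1}\cdots\partial_{i_q}G)^2,$$
where the indices range over $q$ distinct patches.

On one patch, harmonics of degree $k$ have Laplace eigenvalue $k(k+p-2)/p\le k^2$. Hence $|G|_q^2\le\langle G,(-\Delta)^qG\rangle$, and
$$|G|_q\le K^q\|G\|\qquad\text{for every polynomial $G$ of degree at most }K.\tag{2}$$

**Definition 1.** A network *approximates* a unit-norm polynomial $f$ *with roughness $B$* if $\|\hat f-f\|\le1/4$ and $|\hat f|_q\le B$ for $1\le q\le\deg f$.

By (2), the target itself has bounded roughness. So does any approximation of it in the corresponding Sobolev norm. So does any $L^2$ approximation by a network of bounded depth with polynomial activations of bounded degree, such as the poly-admissible activations of [21].

### 4.2 The width index

**Definition 2.** Let $\mathcal A$ be a family of architectures and $\mathcal F$ a class of targets. The *width index* $\mathscr W_{\mathcal A}(\mathcal F)$ is the infimum of the $\beta$ with the following property. Every unit-norm $f\in\mathcal F$ is approximated by a smooth network in $\mathcal A$ with $n\le d^\beta$, and with $T$ and $B$ at most $d^{o(1)}$ uniformly in $f$.

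The architecture may depend on $f$. Clearly $\mathscr W_{\rm DAG}\le\mathscr W_{\rm LCN}\le\mathscr W_{\rm CNN}$.

**Theorem 1 (Width index).** *Let $r=1+j/L$ with $j\ge2$.*

*(a) If $r\le2$, or if $r\le3$ and $j$ is even, then*
$$\mathscr W_{\rm DAG}(\mathcal F_r)=\mathscr W_{\rm LCN}(\mathcal F_r)=r-1.$$

*(b) If $r\le4/3$, then*
$$\mathscr W_{\rm CNN}(\mathcal F_r)=2(r-1).$$
*If $4/3\le r\le2$, then $\mathscr W_{\rm CNN}(\mathcal F_r)\ge r/2$.*

*(c) If $q\ge2$ and $m=p^h$ with $2\le h\le L$, then*
$$\mathscr W_{\rm DAG}(\mathcal P(m,q))=\mathscr W_{\rm LCN}(\mathcal P(m,q))=\lceil q/2\rceil\log_dm.$$

*(d) All three width indices of $\mathcal F_r$ are at most $(r+1)/2$, with equality when $r\ge3$ is an odd integer.*

Theorem 1 follows from the quantitative results below. Throughout, $m=p^h$ with $2\le h\le L$.

### 4.3 Lower bounds: arbitrary DAGs

**Theorem 2.** *For each $q\ge2$ there is a unit-norm $f\in\mathcal P(m,q)$ such that every smooth network, on any DAG, satisfies*
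$$\langle\hat f,f\rangle\le C\,T^{1/2}\left(\frac{n\log d}{m^{\lceil q/2\rceil}}\right)^{1/4}|\hat f|_q .$$

In words, a narrower network can correlate with $f$ only by having large derivatives. Approximation forces $\langle\hat f,f\rangle\ge3/4$, so it requires
$$n\ge \frac{c\,m^{\lceil q/2\rceil}}{T^2B^4\log d}.$$

### 4.4 Lower bounds: weight sharing

**Theorem 3.** *There is a unit-norm $f\in\mathcal P(m,2)$ such that every smooth CNN, with any filter sizes, satisfies*
$$\langle\hat f,f\rangle\le C\left(\frac{Tn\log d}{\min\{m^2,\sqrt{dm}\}}\right)^{1/2}|\hat f|_2 .$$

When $m\le d^{1/3}$, no choice of filters, activations or depth $d^{o(1)}$ improves on the exponent obtained by listing all quadratic monomials of a block. Two particular shapes need even more channels at short range.

**Proposition 1.** *(a) For the function of Theorem 3, every smooth MLP satisfies $\langle\hat f,f\rangle\le C(Tn/d)^{1/2}|\hat f|_2$.*

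*(b) There is a unit-norm linear $f$ such that every smooth CNN with a layer of field length $F$ satisfies*
$$\langle\hat f,f\rangle\le C\left(\frac n{\min\{F,d/F\}}\right)^{1/2}|\hat f|_1 .$$

### 4.5 Lower bounds: ReLU networks

**Theorem 4.** *There is an explicit unit-norm $f\in\mathcal P(m,2)$ such that every ReLU LCN with $\|\hat f-f\|\le1/4$ has*
$$n\ge \frac{c\,m}{T\log d}.$$
*The filter sizes and real weights are arbitrary, and there is no roughness assumption.*

### 4.6 Matching constructions

**Theorem 5.** *Fix a smooth activation that is either not a polynomial or a polynomial of sufficiently large degree. Let $r=1+j/L$. Every $f\in\mathcal F_r$ is a limit, together with all its derivatives, of networks of each of the following kinds:*

*(a) LCNs of shape $\mathrm{Conv}(p)^{\otimes L}$ with $O(d^{r-1})$ channels;*

*(b) CNNs with $\min\{j,L\}$ layers and $O(d^{2(r-1)})$ channels;*

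*(c) CNNs with $L+1$ layers and $O(d^{(r+1)/2})$ channels.*

*Moreover:*

*(d) every $f\in\mathcal P(m,q)$ is such a limit of LCNs with $h+1$ layers and $O(m^{\lceil q/2\rceil})$ channels.*

*For ReLU and $\|f\|=1$, uniform error $1/d$ is attainable in each case with $O(\log d)$ times as many layers and channels.*

### 4.7 Remarks

1. The roughness assumption cannot be dropped for arbitrary smooth activations. Maiorov and Pinkus [11] construct an analytic activation with which two hidden layers of width $O(d)$ approximate every continuous function. For $q=3$ and $m=d$, this is far below the width $d^{2-o(1)}$ in Theorem 2.
2. The lower bounds exceed parameter counts. An LCN of shape $\mathrm{Conv}(p)^{\otimes L}$ has about $dn^2/p$ weights, which suggests only $n\gtrsim\sqrt{pm}$ for quadratics. For CNNs, the count in Sec. 2 suggests only $n\gtrsim m$. For MLPs and odd $q$, counting suggests $d^{q/2}$, whereas the answer is $d^{(q+1)/2}$.
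3. The proof of Theorem 3 uses weight sharing only through the fact that all nodes of a layer compute the same function of their fields. It therefore also covers residual connections and readouts from intermediate layers.

## 5 Interpretation of the Main Results

The table gives the number of channels for $\mathcal F_r$, up to factors $d^{o(1)}$, when $j\ge2$.

| Architecture | Channels | Range of $r$ |
|---|---|---|
| MLP | at least $d$ | all |
| CNN of shape $\mathrm{Conv}(p)^{\otimes L}$ | at least $p^{\lfloor L/2\rfloor}$ | all |
| Best CNN | exactly $d^{2(r-1)}$ | $r\le4/3$ |
| Best LCN or DAG | exactly $d^{r-1}$ | $r\le2$ |

**MLPs.** Even short-range quadratics require width $d$. This is the curse that the conjecture proposes to remove.

**LCNs.** The sample exponent is $r$ and the width exponent is $r-1$. Locality saves one factor of $d$, because each position supplies its own parameters. At $r=2$ the class contains all bilinear interactions between distant patches, and width $d$ is needed again.

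**CNNs.** Without pooling, LCNs and CNNs have the same infinite-width kernels [21]. Their finite-width requirements differ by a square. Read asymptotically, a width of $d^{0.64}$ reaches learning index $1.64$ without sharing and $1.32$ with it.

**High-resolution CNNs.** In [21], smaller filters and more layers improve the learning index. Carrying small shared filters all the way to the top has a cost in width. For even $L$, such a network needs $\sqrt d$ channels even for linear functions. For $r<5/4$, it is polynomially cheaper to stop convolving at the range of the interaction and flatten, as in Theorem 5(b).

## 6 Additional Related Work

Kernel analyses of locality [2, 12, 21] take the width to be infinite. Comparisons of locality and weight sharing [8, 13, 19] mainly concern sample complexity and generalization. Poggio et al. [15] show that networks adapted to a compositional target avoid the curse of dimensionality in approximation. Petersen and Voigtlaender [14] transfer approximation rates between fully connected and convolutional networks. We know of no earlier determination of the channel exponents for the classes of [21].

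The closest lower bounds are algebraic. Cohen and Shashua [4] relate pooling geometry and channel numbers to separation rank in convolutional arithmetic circuits. Kileel, Trager and Bruna [7] study the widths at which polynomial networks fill a space of forms. It is known that a generic polynomial needs about the square root of its number of coefficients in multiplications, up to factors polynomial in the number of variables and the degree [10]. These results concern special activations and exact representation, and polynomial factors are precisely what is at stake here.

Several tools are borrowed. Lemma 1 is a standard consequence of sign-pattern counting [16, 20]; see [23] for sharper covering bounds. Lemma 2 adapts the balanced decomposition of arithmetic circuits [17] to derivative tensors. The rank-one expansion of a deep network's Hessian appears in [6]. Theorem 4 combines the counting method of [1] with the hardness of the inner product in communication complexity [3]. The multiplication gadgets come from [9, 22].

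## 7 Discussion and Conclusion

Hierarchical locality does bring widths below the input dimension, exactly for learning indices below 2. The optimal exponent is $r-1$, and weight sharing doubles it for $r\le4/3$.

Several cases remain open. For CNNs with $4/3<r\le2$, we only place the width index between $r/2$ and $\min\{2r-2,(r+1)/2\}$. For $r>2$, we obtain matching bounds on $\mathcal F_r$ only at the values listed in Theorem 1. We have not proved Theorem 3, or the case $q\ge3$ of Theorem 2, for ReLU. Finally, our lower bounds apply to the result of any training procedure that meets their hypotheses, but we do not show that gradient descent finds our constructions.

## Appendix A. Random Targets and Their Correlations

We use two published facts.

**Sign patterns** [16, 20]. Any $k$ real polynomials of degree at most $\delta$ in $P$ variables realize at most $(C\delta k)^P$ sign patterns in $\{-1,0,1\}^k$.

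**Operator norms** [18, Theorem 4.6.1]. Let a $k\times k'$ matrix have independent, centered, isotropic rows of bounded sub-Gaussian norm. With probability at least $1-2e^{-t^2}$, its operator norm is at most $C(\sqrt k+\sqrt{k'}+t)$.

**Lemma 1.** *Let $\Psi:\mathbb R^P\to\mathbb R^Q$ be a polynomial map of degree at most $\delta$. Let $g$ be uniform on $\{\pm1\}^Q$, and let $\lambda\ge1$. With probability at least $1-e^{-\lambda}$,*
$$\langle g,\Psi(\omega)\rangle\le C\sqrt{P\log(2Q\delta)+\lambda}\;\|\Psi(\omega)\|\qquad\text{for all }\omega.$$

*Proof.* Classify the $\omega$ with $\Psi(\omega)\ne0$ by the signs of the polynomials
$$\Psi_i\quad\text{and}\quad Q^2\Psi_i^2-k^2\|\Psi\|^2,\qquad 1\le i\le Q,\quad 0\le k\le Q.$$
There are at most $(C\delta Q^2)^P$ classes. Within a class, the unit vectors $\Psi/\|\Psi\|$ differ by at most $1/Q$ in each coordinate. Their inner products with $g$ therefore differ by at most 1. Apply Hoeffding's inequality to one representative of each class and take a union bound. ∎

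**The targets.** Let $a=p\lfloor m/(2qp)\rfloor$, so that $m/(4q)\le a\le m/(2q)$. In a block $u$ of length $m$, let $A_k^u$ consist of the positions
$$(2k-2)a+1,\ \dots,\ (2k-1)a,\qquad 1\le k\le q.$$
Each $A_k^u$ is a union of patches. An interval of length at most $a$ meets at most one of these sets.

With independent random signs $g^u_{\mathbf i}$, put
$$f=\frac1Z\sum_u\ \sum_{\mathbf i\in A_1^u\times\dots\times A_q^u}g^u_{\mathbf i}\,x_{i_1}\cdots x_{i_q},\qquad Z^2=\frac{a^qd}{m}.\tag{3}$$
The monomials are orthonormal, so $\|f\|=1$.

The coordinate $x_i$ has Laplace eigenvalue $(p-1)/p$. Integration by parts gives $\mathbb E[x_iG]=\frac p{p-1}\mathbb E[\partial_iG]$. Applying this on $q$ distinct patches yields
$$\langle\hat f,f\rangle=\Big(\frac p{p-1}\Big)^q\frac1Z\,\mathbb E\sum_u\langle g^u,V^u(x)\rangle,\qquad V^u_{\mathbf i}=\partial_{i_1}\cdots\partial_{i_q}\hat f.\tag{4}$$
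By Cauchy–Schwarz, we always have
$$\langle\hat f,f\rangle\le C|\hat f|_q.\tag{5}$$

## Appendix B. Proof of Theorem 2

### B.1 A crucial lemma

Fix a block $u$ and a point $x$. Declare any set of hidden nodes *small*, and call the neurons of all other hidden nodes *large*. A tuple of coordinates is *good* if no two of its entries lie in the field of one small node.

**Lemma 2.** *Suppose there are at most $N$ large neurons. On the good tuples, $V^u(x)$ agrees with a value of a polynomial map that depends only on $(N,a,q)$. This map has degree at most $q+1$ and at most $CNa^{\lfloor q/2\rfloor}$ variables.*

*Proof.* Put $s=\lfloor q/2\rfloor\ge1$. For $I\subseteq[q]$, let $\partial_IG$ be the tensor with entries $(\prod_{k\in I}\partial_{i_k})G(x)$, where $i_k\in A_k^u$. These derivatives commute because they act on different patches.

Write $\equiv$ for equality on good tuples. Subtuples of good tuples are good, so $\equiv$ is preserved by sums and tensor products. If $|I|\ge2$, then $\partial_IG\equiv0$ whenever $G$ depends only on one patch or on the field of one small node.

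We claim that if $|I|>s$ and $G$ is any $z_\mu$, any $y_\mu$, or $\hat f$, then
$$\partial_IG\equiv\sum_{\nu,J,\pi}U_{\nu,J,\pi}\otimes\bigotimes_{K\in\pi}\partial_Kz_\nu .\tag{6}$$
The sum runs over large neurons $\nu$, subsets $J\subseteq I$ with $|J|>s$, and partitions $\pi$ of $J$ into parts of size at most $s$. Each $U_{\nu,J,\pi}$ is some tensor with modes $I\setminus J$.

We induct along the DAG, for all $I$ at once. The claim holds with a zero right side for input coordinates and for neurons of small nodes. It passes to affine combinations, and hence to $z_\mu$ and $\hat f$. For a large neuron $\mu$, the chain rule gives
$$\partial_Iy_\mu=\sum_{\pi\text{ a partition of }I}\phi_\mu^{(|\pi|)}(z_\mu)\bigotimes_{K\in\pi}\partial_Kz_\mu .$$
If all parts of $\pi$ have size at most $s$, the term already has the required form, with $\nu=\mu$ and $J=I$. Otherwise, expand one factor with $|K|>s$ by the induction hypothesis, and absorb the other factors into the tensors $U$. Collecting terms with the same $(\nu,J,\pi)$ proves (6).

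Now take $G=\hat f$ and $I=[q]$. Then $|I\setminus J|\le q-s-1\le s$. So (6) has at most $CN$ terms, each a product of at most $q+1$ tensors with at most $a^s$ entries. Treat all these entries as free variables. ∎

### B.2 Completing the proof

Take $f$ from (3), keep $s=\lfloor q/2\rfloor$, and put
$$\theta=\left(\frac{n\log d}{m^{q-s}}\right)^{1/2}.$$
We must show $\langle\hat f,f\rangle\le C\sqrt{T\theta}\,|\hat f|_q$. By (5), we may assume $T\theta<1$. In particular $n,T\le d^q$.

For a block $u$, declare a node small if its field contains at most $\theta a$ coordinates of $u$. Each coordinate lies in at most $T$ fields. This has two consequences.

- At most $Tm/(\theta a)$ nodes are not small. So we can take $N=\lceil CnT/\theta\rceil$ in Lemma 2, which gives $P=CNa^s$ variables.
- A coordinate shares a small node with at most $T\theta a$ coordinates of $u$. So at most $q^2T\theta a^q$ tuples are bad.

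The set of good tuples is determined by listing the small ancestors of each coordinate of $u$. At most $mT$ nodes meet $u$, so there are at most
$$(mT+1)^{mT}\le e^{CP\log d}$$
possible sets.

Apply Lemma 1 to the map of Lemma 2 restricted to each possible set, with $\lambda$ a sufficiently large multiple of $P\log d$. Take a union bound over the sets, the blocks, and the values of $n$ and $T$. With probability $1-o(1)$, the signs $g$ satisfy all these inequalities. Fix such signs.

Use Lemma 1 on the good tuples and Cauchy–Schwarz on the bad ones. For every network, block and point,
$$\langle g^u,V^u\rangle\le C\Big(\sqrt{P\log d}+\sqrt{T\theta a^q}\Big)\|V^u\|.$$
By the choice of $\theta$,
$$P\log d\le \frac{CnTa^s\log d}{\theta}=CT\theta\,a^sm^{q-s}\le CT\theta a^q.$$
Insert this into (4) and apply Cauchy–Schwarz over the $d/m$ blocks and over $x$. Since $Z^2=a^qd/m$ and $\mathbb E\sum_u\|V^u\|^2\le|\hat f|_q^2$, the theorem follows. ∎

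## Appendix C. Proofs of Theorem 3 and Proposition 1

### C.1 Removing a low-rank term

We will split the Hessian into a block-diagonal part and a low-rank part. Both parts could be huge and nearly cancel. The next lemma replaces the first by a bounded matrix while preserving its block structure. We write $\|\cdot\|_*$ for the nuclear norm.

**Lemma 3.** *Let $H=D+E$ be a nonzero real matrix, with $\operatorname{rank}E\le R$ for an integer $R\ge1$. Put*
$$\tau=\frac{\|H\|}{\sqrt R},\qquad\widetilde D=\tau^2D(\tau^2I+D^\top D)^{-1}.$$
*Then $\|\widetilde D\|\le\sqrt2\,\|H\|$ and $\|H-\widetilde D\|_*\le7\sqrt R\,\|H\|$.*

*Proof.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $D$. The matrix $-E$ approximates $D$ with error $\|H\|$, so the Eckart–Young theorem gives $\sum_{i>R}\sigma_i^2\le\|H\|^2$.

The singular values of $\widetilde D$ are
$$\frac{\tau^2\sigma_i}{\tau^2+\sigma_i^2}\le\min\{\sigma_i,\tau/2\}.$$
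Hence $\|\widetilde D\|^2\le R\tau^2/4+\|H\|^2\le2\|H\|^2$.

The matrix $D-\widetilde D$ has the same singular vectors, with singular values
$$\frac{\sigma_i^3}{\tau^2+\sigma_i^2}\le\min\Big\{\sigma_i,\frac{\sigma_i^2}{2\tau}\Big\}.$$
Write it as $D'+D''$, where $D'$ consists of the first $R$ components. Then $\|D''\|\le\|H\|$ and $\|D''\|_*\le\sqrt R\,\|H\|/2$.

Finally, $E+D'=H-\widetilde D-D''$ has rank at most $2R$ and Euclidean norm at most $4\|H\|$. Its nuclear norm is at most $4\sqrt{2R}\,\|H\|$. Adding the two bounds finishes the proof. ∎

### C.2 Proof of Theorem 3

Take $f$ from (3) with $q=2$. By (5), we may assume $n,T\le d$.

Put $A_k=\bigcup_uA_k^u$. Let $M$ be the $A_1\times A_2$ matrix with diagonal blocks $g^u/Z$ and zeros elsewhere. Here $Z^2$ is of order $dm$. The operator norm bound and a union bound over blocks give, with probability $1-o(1)$,
$$\|M\|_{\rm op}\le C\sqrt a/Z\le C/\sqrt d.\tag{7}$$
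Let $H(x)=(\partial_i\partial_{i'}\hat f)_{i\in A_1,\,i'\in A_2}$. By (4), it suffices to bound $\mathbb E\langle M,H\rangle$.

**Step 1: splitting the Hessian.** For $i,i'$ in different patches,
$$\partial_i\partial_{i'}y_\nu=\phi_\nu'(z_\nu)\,\partial_i\partial_{i'}z_\nu+\phi_\nu''(z_\nu)\,\partial_iz_\nu\,\partial_{i'}z_\nu .$$
Induction along the network gives scalars $c_\nu(x)$ such that
$$H=\sum_\nu c_\nu\,(\nabla z_\nu)_{A_1}(\nabla z_\nu)_{A_2}^\top .\tag{8}$$
The layers fall into three groups.

- Layers with $F_l\le a$ contribute zero, because none of their fields meets both $A_1$ and $A_2$.
- Layers with $F_l>\sqrt{dm}$ contribute a matrix $E$ of rank at most $R=\lceil Tn\sqrt{d/m}\rceil$.
- The remaining *middle* layers contribute a matrix $D$.

Apply Lemma 3 at each point where $H\ne0$, and set $\widetilde D=0$ elsewhere. By (7),
$$\langle M,H\rangle\le\langle M,\widetilde D\rangle+C\left(\frac{Tn}{\sqrt{dm}}\right)^{1/2}\|H\|.\tag{9}$$
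If there are no middle layers, then $\widetilde D=0$ and we are done.

**Step 2: using weight sharing.** Let $F\le\sqrt{dm}$ be the field length of the last middle layer, and let $v$ range over that layer's nodes. Then $D$ is block diagonal with blocks $D_v$, and $\widetilde D$ is block diagonal with blocks $\widetilde D_v$.

List the gradients $\nabla z_\nu$ of all middle neurons inside $v$, each restricted to its own field. Each layer contributes at most $nF$ numbers to this list. By weight sharing, the list equals $\Gamma(x_v)$ for a single function $\Gamma$ that does not depend on $v$.

By (8), we can write $D_v=\mathcal D_v(\Gamma(x_v),c^v)$. Here $c^v$ collects the scalars $c_\nu$ inside $v$, and $\mathcal D_v$ is a cubic polynomial map determined by the architecture. All the vectors $c^v$ together have at most $Tnd/a$ entries.

Let $M_v$ be the submatrix of $M$ with rows and columns in the field of $v$. For a value $\xi$ of the input on one field, define
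$$\gamma_v(\xi)=\sup\frac{\langle M_v,Y\rangle}{\|Y\|}.$$
The supremum is over all nonzero matrices of the form
$$Y=\mathcal D_v(\beta I+\mathcal D_v^\top\mathcal D_v)^{-1},\qquad\mathcal D_v=\mathcal D_v(\Gamma(\xi),c^v),$$
with $\beta>0$ and $c^v$ arbitrary. Set $\gamma_v(\xi)=0$ if there is no such matrix. Changing the sign of $c^v$ shows that $\gamma_v\ge0$. By definition,
$$\langle M,\widetilde D\rangle\le\sum_v\gamma_v(x_v)\|\widetilde D_v\|.\tag{10}$$

**Step 3: evaluating all positions at the same input.** Treat $\Gamma$ as a vector of free variables, and consider the polynomial map
$$\big(\Gamma,(c^v,\alpha_v,\beta_v)_v\big)\longmapsto\Big(\alpha_v\,\mathcal D_v\operatorname{adj}(\beta_vI+\mathcal D_v^\top\mathcal D_v)\Big)_v,\qquad\mathcal D_v=\mathcal D_v(\Gamma,c^v).$$
Its degree is $O(d)$, and its number of variables is at most
$$P=\lceil Tn\sqrt{dm}+3Tnd/a\rceil.$$

Restrict its values to the support of $M$, which can only decrease their norms. Apply Lemma 1 with $\lambda$ a sufficiently large multiple of $P\log d$. There are at most $d^T\le e^{P\log d}$ choices of field lengths. With probability $1-o(1)$, the conclusion therefore holds for all architectures at once. Fix signs $g$ satisfying this and (7).

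Given $\xi$, set $\Gamma=\Gamma(\xi)$. For each $v$, choose $c^v$ and $\beta_v$ to approach the supremum $\gamma_v(\xi)$. Choose $\alpha_v\ge0$ so that the $v$-th component has norm $\gamma_v(\xi)$. Lemma 1 then gives
$$\sum_v\gamma_v(\xi)^2\le\frac{CP\log d}{Z^2}\le CTn\log d\left(\frac1{\sqrt{dm}}+\frac1{m^2}\right)\qquad\text{for every }\xi.\tag{11}$$

The inputs $x_v$ all have the same law, so
$$\mathbb E\sum_v\gamma_v(x_v)^2=\mathbb E_\xi\sum_v\gamma_v(\xi)^2.$$
Apply Cauchy–Schwarz to (10), using (11) and $\mathbb E\|\widetilde D\|^2\le2\,\mathbb E\|H\|^2\le2|\hat f|_2^2$. Together with (9), this proves the theorem. ∎

### C.3 Proof of Proposition 1

(a) For an MLP, (8) has rank at most $Tn$. Hence $\langle M,H\rangle\le\|M\|_{\rm op}\sqrt{Tn}\,\|H\|$. Now use (4) and (7).

(b) Let $f=d^{-1/2}\sum_ig_ix_i$ with random signs. For each divisor $F$ of $d$, arrange the signs as a $(d/F)\times F$ matrix with rows $g_v$. With probability $1-o(1)$, each of these matrices has squared operator norm at most $C\max\{F,d/F\}$. Fix such signs.

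Consider a layer of field length $F$. The gradient of $\hat f$ in the coordinates of a node $v$ lies in the span of the gradients of that node's $n$ outputs. By weight sharing, the orthogonal projection onto this span is $\Pi(x_v)$, where $\Pi$ does not depend on $v$. For every $\xi$,
$$\sum_v\|\Pi(\xi)g_v\|^2\le Cn\max\{F,d/F\}.$$
Since the $x_v$ have the same law, $\mathbb E\sum_v\|\Pi(x_v)g_v\|^2$ obeys the same bound. Integration by parts and Cauchy–Schwarz give the claim. ∎

## Appendix D. Proof of Theorem 4

Use the sets of Appendix A with $q=2$. Let $x'$ and $x''$ be the restrictions of $x$ to $\bigcup_uA_1^u$ and $\bigcup_uA_2^u$. Both have dimension $d'=ad/m\ge d/8$. Put
$$f=\langle x',x''\rangle/\sqrt{d'}.$$

This is a normalized sum of independent symmetric variables, one for each pair of matched patches. Each has variance 1 and fourth moment $3p/(p+2)$. Thus $\mathbb Ef^2=1$ and $\mathbb Ef^4\le3$, and Hölder's inequality gives $\mathbb E|f|\ge3^{-1/2}$.

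Pointwise, $f\operatorname{sgn}\hat f\ge|f|-2|f-\hat f|$. Consequently
$$\mathbb E[f\operatorname{sgn}\hat f]\ge3^{-1/2}-1/2>0.07.\tag{12}$$

We may assume $n\le m$. Condition on the coordinates outside $x'$ and $x''$. Consider the first layer with $F_l>a$, or the output if there is no such layer. Each node read by this layer depends on at most one of $x'$ and $x''$. Its vector of pre-activations is therefore
$$\zeta'(x')+\zeta''(x'')\in\mathbb R^N,\qquad N\le nd/a\le Cd.$$
So $\hat f=G(\zeta'(x')+\zeta''(x''))$, where $G$ is a ReLU network with at most $T$ hidden layers, each of at most $nd/a$ neurons.

Draw $d'$ independent copies $x'_k$ of $x'$, and let $X$ be the matrix with these rows. Let $\Sigma$ be the set of vectors
$$\big(\operatorname{sgn}G(\zeta'(x'_k)+\zeta)\big)_{k\le d'},\qquad\zeta\in\mathbb R^N.$$
Once the signs in earlier layers are fixed on all copies, the at most $Cd^2$ pre-activations of the next layer are affine in $\zeta$. Applying the sign-pattern bound layer by layer gives
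$$\log|\Sigma|\le CTN\log d.$$

For each fixed $s\in\Sigma$, the sum
$$\sum_ks_kf(x'_k,x'')=\frac{\langle X^\top s,x''\rangle}{\sqrt{d'}}$$
is centered and sub-Gaussian in $x''$, with variance proxy at most $C\|X\|_{\rm op}^2$. The expected maximum over $\Sigma$ is at most $C\|X\|_{\rm op}\sqrt{TN\log d}$. The operator norm bound gives $\mathbb E\|X\|_{\rm op}\le C\sqrt{d'}$. Dividing by $d'$ and averaging over the conditioned coordinates, we obtain
$$\mathbb E[f\operatorname{sgn}\hat f]\le C\left(\frac{TN\log d}{d'}\right)^{1/2}\le C\left(\frac{Tn\log d}{m}\right)^{1/2}.$$
Comparison with (12) proves the theorem. ∎

## Appendix E. Proofs of Theorems 5 and 1

### E.1 Products and monomials

A product of $k$ affine forms can be computed, in the limit, by one layer of $O_k(1)$ neurons. First,
$$s_1\cdots s_k=\frac1{2^kk!}\sum_{\epsilon\in\{\pm1\}^k}\epsilon_1\cdots\epsilon_k\Big(\sum_i\epsilon_is_i\Big)^k.$$
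Next, choose $b$ with $\phi^{(k)}(b)\ne0$. Then
$$s^k=\lim_{\eta\to0}\frac1{\eta^k\phi^{(k)}(b)}\sum_{i=0}^k(-1)^{k-i}\binom ki\phi(b+i\eta s).$$
The convergence holds with all derivatives on compact sets, so it is preserved under composition. The final linear combination is absorbed into the next layer. It therefore suffices to count products with a bounded number of factors.

For a multiset $S$ inside a block $u$ of height $h$, put
$$\ell_u(S)=|S|+\#\{\text{blocks of heights }1,\dots,h-1\text{ that meet }S\}.$$
This is the number of edges of the tree joining $S$ to $u$, where repeated coordinates count as separate leaves. It satisfies $\ell(S)=\ell_u(S)+L-h$.

For fixed $b$, only $O(p^b)$ multisets have $\ell_u(S)\le b$. Indeed, there are boundedly many tree shapes and at most $p$ choices per edge.

A *branch* of $S$ at $u$ is its nonempty part in one child block, or a single factor when $h=1$. The length $\ell_u$ is additive over branches, and each branch has length at least $h$. Every monomial is the product of its branches. Induction on the height gives the following statement.

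**(M)** A CNN with fields $p,p^2,\dots,p^h$ and $O(p^b)$ channels can output, at each node $u$, all monomials with $\ell_u(S)\le b$.

### E.2 Proof of Theorem 5

Write $f\in\mathcal F_r$ as a constant plus a combination of monomials with $\ell(S)\le L+j$. The constant goes into the output bias.

Consider a monomial with $|S|\ge2$, and let $u$ be the smallest block containing $S$, of height $h$. Then $S$ has at least two branches at $u$, so
$$2h\le\ell_u(S)\le j+h.\tag{13}$$

**(a)** Each node $u$ outputs the monomials with $\ell_u\le j$, using (M). It also outputs the sum $f_u$ of the nonconstant terms of $f$ supported in $u$.

Consider a term whose smallest block is $u$ and whose degree is at least two. Split it into one branch $S'$ and the remainder $S''$. Both have length at least $h$, so by (13) both have length at most $j$. Grouping terms by $S''$ gives
$$f_u=\Lambda_0+\sum_{S'':\,\ell_u(S'')\le j}x^{S''}\Lambda_{S''}.$$
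Here $\Lambda_0$ is the sum of the children's values $f_v$, or the linear part of $f_u$ when $h=1$. Each $\Lambda_{S''}$ is a linear combination of the children's outputs, and $x^{S''}$ is a product of such outputs.

Thus $f_u$ costs $O(p^j)$ products with boundedly many factors. The root outputs $f$, and $p^j=d^{r-1}$.

**(b)** By (13), each monomial lies in a block $u$ of height $\min\{j,L\}$. In that block it has $\ell_u(S)\le2j$. Apply (M) with $b=2j$, and let the readout supply the coefficients.

**(c)** Sort $S$ as $i_1\le\dots\le i_t$. Since blocks are intervals, for every $k$ we have
$$\ell(i_1,\dots,i_k)+\ell(i_k,\dots,i_t)=\ell(S)+L.$$
Take the largest $k$ with $\ell(i_1,\dots,i_k)\le L+j/2$. If $k<t$, the identity at $k+1$ gives $\ell(i_{k+1},\dots,i_t)<L+j/2$.

So each monomial is a product of at most two monomials of length at most $L+j/2$. By (M), all of these can be computed with $O(p^{L+j/2})=O(d^{(r+1)/2})$ channels. One more dense layer multiplies each of them by a suitable affine combination of them.

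**(d)** In a block of height $h$, monomials of degree at most $\lceil q/2\rceil$ have length at most $h\lceil q/2\rceil$. Compute them by (M), with $O(m^{\lceil q/2\rceil})$ channels. Every polynomial of degree at most $q$ is, up to a constant, a sum of these monomials multiplied by affine combinations of them. One unshared layer with filter size one computes these products.

**ReLU.** A product of two numbers in $[-K,K]$ can be approximated within $\eta$ by a ReLU network of depth and size $O(\log(K/\eta))$ [22, Proposition 3].

If $\|f\|=1$, then $f$ has polynomially many harmonic components. Each normalized harmonic of bounded degree has coefficients at most $d^C$. Hence all coefficients and intermediate values above are at most $d^C$. The product circuits have polynomial size, bounded depth and bounded degree, so they amplify errors by at most $d^C$.

Taking $\eta$ to be a sufficiently small inverse power of $d$ gives uniform error $1/d$. The extra layers have filter size one. ∎

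### E.3 Proof of Theorem 1

All upper bounds follow from Theorem 5. Its networks have bounded $T$, and they have bounded roughness by (2) and the convergence of derivatives.

For the lower bounds, combine (1) with the following choices.

- For (a) with $r\le2$, apply Theorem 2 with $q=2$ and $m=p^j$.
- For (a) with $2<r\le3$ and $j$ even, apply Theorem 2 with $q=3$ and $m=p^{j/2}$.
- For (b), apply Theorem 3 with $m=p^j$. Then $\min\{m^2,\sqrt{dm}\}=d^{\min\{2(r-1),\,r/2\}}$.
- For (c), apply Theorem 2 directly.
- For (d), apply Theorem 2 with $q=r$ and $m=d$.

In each case $\langle\hat f,f\rangle\ge3/4$ and $T,B\le d^{o(1)}$, which gives the stated exponent. ∎
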